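# Never Mind the Conditioning: Sparse Approximation in Noise from the Exact Recovery Coefficient Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that a signal lies within distance $\varepsilon$ of the span of $m$ atoms from a large dictionary, and that these atoms have Exact Recovery Coefficient at least $\eta>0$. Convex relaxation and greedy pursuit can then approximate the signal without selecting any other atom, but their errors grow with the condition number of the $m$ atoms. This article shows that the dependence can be removed. An algorithm that solves at most $m$ linear programs selects only correct atoms and attains the error $\varepsilon\sqrt{(m+1)/\eta}$ over every dictionary. For each $m$ and $\eta$, no method that avoids incorrect atoms has a smaller constant. The proof rests on a Parseval theorem for redundant dictionaries.**

**If incorrect atoms are tolerated, then $m$ atoms with error $C\varepsilon$ can be found in time $f(m)$ times a polynomial for every constant $C>\eta^{-1/2}$. The same task is W[1]-hard for every $C<\eta^{-1/2}$. For incoherent dictionaries, a single linear program gives a nearly optimal $m$-term approximation.**

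***Index Terms*— Approximation algorithms, condition number, convex relaxation, Exact Recovery Coefficient, Matching Pursuit, sparse representations**

## I. Introduction

The theory of sparse approximation in noise usually asks two things of the atoms that make up a signal:

1) They should be distinguishable from the other atoms in the dictionary.
2) They should be well conditioned.

This paper shows that the first property is enough to approximate the signal efficiently using only correct atoms.

### A. The Question

Let $\boldsymbol{\Phi}$ be a matrix whose columns $\boldsymbol{\varphi}_\omega$ are called atoms, and let $\boldsymbol{s}$ be a signal. For an index set $\Lambda$, write $\operatorname{err}(\Lambda)$ for the distance from $\boldsymbol{s}$ to the span of the atoms in $\Lambda$. When these atoms are linearly independent, their *Exact Recovery Coefficient* is

$$\operatorname{ERC}(\Lambda)=1-\max_{\omega\notin\Lambda}\|\boldsymbol{\Phi}_\Lambda^\dagger\boldsymbol{\varphi}_\omega\|_1 .$$

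Tropp [1, Thm. 14, Cor. 16] studied the convex program

$$\min_{\boldsymbol{b}}\ \|\boldsymbol{b}\|_1\quad\text{subject to}\quad\|\boldsymbol{s}-\boldsymbol{\Phi}\boldsymbol{b}\|_2\le\delta. \qquad(\ell_1\text{-ERROR})$$

For unit-norm atoms, he proved that its solution is supported inside $\Lambda$ whenever $\operatorname{ERC}(\Lambda)>0$ and

$$\delta\ \ge\ \left[1+\frac{\|\boldsymbol{\Phi}_\Lambda^\dagger\|_{2,1}^2}{\operatorname{ERC}(\Lambda)^2}\right]^{1/2}\operatorname{err}(\Lambda). \tag{1}$$

Here $\|\cdot\|_{2,1}$ is the operator norm from $\ell_2$ to $\ell_1$. Orthogonal Matching Pursuit (OMP) has the same guarantee [1, Thm. 19].

Two features of $\Lambda$ enter the bracket in (1). Appendix II of [1] asks whether the ERC is necessary. We ask about the other feature: *is the conditioning necessary?*

The ERC places no bound on $\|\boldsymbol{\Phi}_\Lambda^\dagger\|_{2,1}$. For instance, two nearly parallel atoms that are orthogonal to all the others have ERC equal to one. Their coefficients cannot be estimated stably, but one may still hope to identify the atoms and approximate the signal.

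Without noise, a positive ERC suffices [2], [3]. With noise, the standard methods can fail completely, as we will see in Section IV-C. For general dictionaries, moreover, sparse approximation is intractable [4], [5], and the condition number marks a computational barrier [6].

### B. Energy Distributions

In an orthonormal basis, Parseval's theorem divides the energy $\|\boldsymbol{s}\|_2^2$ among the atoms. The squared error of any index set is the energy that the set leaves out.

Our main tool is a version of this fact for arbitrary dictionaries. One linear program, which depends only on $\boldsymbol{\Phi}$ and $\boldsymbol{s}$, produces nonnegative numbers $t_\omega$ that sum to $\|\boldsymbol{s}\|_2^2$ and satisfy

$$\operatorname{ERC}(\Lambda)\sum_{\omega\notin\Lambda}t_\omega\ \le\ \operatorname{err}(\Lambda)^2\ \le\ \bigl(2-\operatorname{ERC}(\Lambda)\bigr)\sum_{\omega\notin\Lambda}t_\omega \tag{2}$$

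for all linearly independent sets $\Lambda$ at once. Our algorithm, *Energy Pursuit*, is OMP with these numbers in place of the correlations.

### C. Contributions

Suppose that $\Lambda$ is an unknown set of at most $m$ atoms with $\operatorname{ERC}(\Lambda)\ge\eta>0$. We make no other assumption about the dictionary, and we measure errors as multiples of $\operatorname{err}(\Lambda)$.

- Energy Pursuit runs in polynomial time, selects only atoms from $\Lambda$, and attains the factor $\sqrt{(m+1)/\eta}$ (Theorem 6).
- This factor is exactly optimal among methods that select only atoms from $\Lambda$, whatever their running time (Theorem 7).
- Ordinary $\ell_1$-penalized least squares can replace the linear program, at the cost of an extra factor $O(\sqrt{\log(2/\eta)})$ (Theorem 10).
- If any $m$ atoms may be returned and exponential dependence on $m$ is allowed, the approximation threshold is exactly $\eta^{-1/2}$ (Theorems 11 and 12). In polynomial time, no constant factor is possible under a hypothesis on 3SAT (Theorem 13).

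We also apply (2) to dictionaries with coherence $\mu$. When $m\mu\le\frac13$, the $m$ most energetic atoms give a factor of at most $\sqrt3$, where [1] and [2] give $\sqrt{1+6m}$.

### D. Outline

Section II fixes notation, and Section III proves (2). Section IV analyzes Energy Pursuit and gives examples. Section V treats algorithms that may select incorrect atoms. Section VI discusses related work and open problems. The two hardness proofs appear in the appendices.

## II. Background

### A. The Dictionary

The signal space is a real or complex inner-product space of dimension $d$, with $\langle\boldsymbol{x},\boldsymbol{y}\rangle=\boldsymbol{y}^*\boldsymbol{x}$. A *dictionary* is a family $\{\boldsymbol{\varphi}_\omega:\omega\in\Omega\}$ of $N$ atoms. The atoms need not have unit norm, since we will project them without renormalizing.

For the algorithms, we assume that the atoms span the signal space. Otherwise, replace $\boldsymbol{s}$ by its projection onto their span. This subtracts the same amount from every squared error, so any bound $\operatorname{err}(S)\le C\operatorname{err}(\Lambda)$ with $C\ge1$ passes back to the original signal.

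Statements about running time refer to real, rational data. All other results hold over both fields.

### B. Sub-dictionaries

For $\Lambda\subset\Omega$, let $\boldsymbol{\Phi}_\Lambda$ be the matrix of atoms indexed by $\Lambda$, and let $\boldsymbol{P}_\Lambda$ be the orthogonal projector onto their span. Put $\boldsymbol{a}_\Lambda=\boldsymbol{P}_\Lambda\boldsymbol{s}$, so that $\operatorname{err}(\Lambda)=\|\boldsymbol{s}-\boldsymbol{a}_\Lambda\|_2$.

We call $\Lambda$ a *sub-dictionary* when its atoms are linearly independent. In that case, $\boldsymbol{\Phi}_\Lambda^\dagger\boldsymbol{\varphi}_\omega$ lists the coefficients of $\boldsymbol{P}_\Lambda\boldsymbol{\varphi}_\omega$. By convention, a maximum over the empty set is zero.

We write $\Lambda^c=\Omega\setminus\Lambda$ and $t(T)=\sum_{\omega\in T}t_\omega$. The symbols $\mathbf 1$ and $\boldsymbol J$ denote the all-ones vector and matrix.

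## III. Fundamental Lemmata

### A. Existence of Energy Distributions

*Definition 1:* A vector $\boldsymbol{t}\in\mathbb{R}^\Omega$ is an *energy distribution* of $\boldsymbol{s}$ if there are signals $\boldsymbol{y}_\omega$ such that

$$\langle\boldsymbol{y}_\omega,\boldsymbol{\varphi}_\omega\rangle=t_\omega\quad\text{and}\quad|\langle\boldsymbol{y}_\omega,\boldsymbol{\varphi}_\lambda\rangle|\le t_\omega\quad\text{for all }\omega,\lambda\in\Omega, \tag{3}$$

$$\tfrac12\sum_{\omega\in\Omega}\left(\boldsymbol{y}_\omega\boldsymbol{\varphi}_\omega^*+\boldsymbol{\varphi}_\omega\boldsymbol{y}_\omega^*\right)=\boldsymbol{s}\boldsymbol{s}^*. \tag{4}$$

Condition (3) says that $\boldsymbol{\varphi}_\omega$ is an atom most correlated with $\boldsymbol{y}_\omega$. For real data, (3) and (4) form a linear feasibility program in $(d+1)N$ unknowns, which can be solved exactly in polynomial time. For complex data, they form a second-order cone program. Any solution will serve.

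*Lemma 2:* Every signal has an energy distribution.

The proof runs Matching Pursuit [7] with a vanishing step size and credits each atom with the energy that it removes. This procedure may converge very slowly, and we use it only to prove feasibility.

*Proof:* A common rescaling of the atoms can be absorbed into the $\boldsymbol{y}_\omega$, so assume that every atom has norm at most one. Fix $\alpha\in(0,1)$ and put $\boldsymbol{r}_0=\boldsymbol{s}$. At step $k$, let $\omega_k$ maximize $|\langle\boldsymbol{r}_k,\boldsymbol{\varphi}_\omega\rangle|$, and define

$$g_k=\langle\boldsymbol{r}_k,\boldsymbol{\varphi}_{\omega_k}\rangle,\qquad \boldsymbol{r}_{k+1}=\boldsymbol{r}_k-\alpha g_k\boldsymbol{\varphi}_{\omega_k},\qquad \boldsymbol{u}_k=2\alpha\bar g_k\boldsymbol{r}_k .$$

Expanding the outer product gives

$$\boldsymbol{r}_k\boldsymbol{r}_k^*-\boldsymbol{r}_{k+1}\boldsymbol{r}_{k+1}^*=\tfrac12\left(\boldsymbol{u}_k\boldsymbol{\varphi}_{\omega_k}^*+\boldsymbol{\varphi}_{\omega_k}\boldsymbol{u}_k^*\right)-\alpha^2|g_k|^2\boldsymbol{\varphi}_{\omega_k}\boldsymbol{\varphi}_{\omega_k}^*. \tag{5}$$

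The trace of the right-hand side is at least $\alpha|g_k|^2$. Hence $\alpha\sum_k|g_k|^2\le\|\boldsymbol{s}\|_2^2$, and $g_k\to0$. Since the atoms span the space, $\boldsymbol{x}\mapsto\|\boldsymbol{\Phi}^*\boldsymbol{x}\|_\infty$ is a norm. Therefore $\boldsymbol{r}_k\to\mathbf 0$.

The choice of $\omega_k$ ensures that

$$\langle\boldsymbol{u}_k,\boldsymbol{\varphi}_{\omega_k}\rangle=2\alpha|g_k|^2=\|\boldsymbol{\Phi}^*\boldsymbol{u}_k\|_\infty .$$

Thus the sums $\boldsymbol{y}_\omega=\sum_{k:\,\omega_k=\omega}\boldsymbol{u}_k$ converge absolutely and satisfy (3), with $t_\omega\le2\|\boldsymbol{s}\|_2^2$.

Now sum (5) over $k$. The left-hand side of (4) exceeds $\boldsymbol{s}\boldsymbol{s}^*$ by a positive semidefinite matrix whose trace is at most $\alpha\|\boldsymbol{s}\|_2^2$. The vectors $\boldsymbol{y}_\omega$ are bounded uniformly in $\alpha$, so they converge along some sequence $\alpha\downarrow0$. The limit satisfies (3) and (4). ∎

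### B. The Parseval Inequalities

*Lemma 3:* Let $\boldsymbol{t}$ be an energy distribution of $\boldsymbol{s}$. Then $t(\Omega)=\|\boldsymbol{s}\|_2^2$, and (2) holds for every sub-dictionary $\Lambda$.

*Proof:* The trace of (4) gives the first claim. Next, multiply (4) by $\mathbf I-\boldsymbol{P}_\Lambda$ and take the trace. This projector annihilates the atoms in $\Lambda$, so

$$\operatorname{err}(\Lambda)^2=\sum_{\omega\notin\Lambda}\operatorname{Re}\langle\boldsymbol{y}_\omega,(\mathbf I-\boldsymbol{P}_\Lambda)\boldsymbol{\varphi}_\omega\rangle=\sum_{\omega\notin\Lambda}\bigl[t_\omega-\operatorname{Re}\langle\boldsymbol{y}_\omega,\boldsymbol{P}_\Lambda\boldsymbol{\varphi}_\omega\rangle\bigr].$$

For $\omega\notin\Lambda$, expand $\boldsymbol{P}_\Lambda\boldsymbol{\varphi}_\omega$ over the atoms in $\Lambda$ and apply (3):

$$|\langle\boldsymbol{y}_\omega,\boldsymbol{P}_\Lambda\boldsymbol{\varphi}_\omega\rangle|\le\|\boldsymbol{\Phi}_\Lambda^\dagger\boldsymbol{\varphi}_\omega\|_1\,t_\omega\le\bigl(1-\operatorname{ERC}(\Lambda)\bigr)\,t_\omega .$$

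Both inequalities follow. ∎

### C. Projected Dictionaries

Given a sub-dictionary $S$, the *projected dictionary* consists of the atoms $(\mathbf I-\boldsymbol{P}_S)\boldsymbol{\varphi}_\omega$ for $\omega\notin S$. They span the orthogonal complement of the atoms in $S$, which contains the residual $\boldsymbol{s}-\boldsymbol{a}_S$. A *residual distribution at $S$* is an energy distribution of this residual over the projected dictionary.

The next result combines Lemma 3 with the known fact that projecting out correct atoms cannot decrease the ERC [8].

*Lemma 4:* Let $\Lambda$ be a sub-dictionary with $\operatorname{ERC}(\Lambda)\ge\eta>0$, and let $S\subset\Lambda$. In the projected dictionary, $\Lambda\setminus S$ is a sub-dictionary with ERC at least $\eta$, and it approximates $\boldsymbol{s}-\boldsymbol{a}_S$ with error $\operatorname{err}(\Lambda)$. Consequently, every residual distribution at $S$ satisfies

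$$t(S^c)=\operatorname{err}(S)^2\qquad\text{and}\qquad t(\Lambda^c)\le\operatorname{err}(\Lambda)^2/\eta. \tag{6}$$

*Proof:* The projected atoms in $\Lambda\setminus S$ are linearly independent, and the projector onto their span is $\boldsymbol{P}_\Lambda-\boldsymbol{P}_S$. Fix $\omega\notin\Lambda$, and put $\boldsymbol{\beta}=\boldsymbol{\Phi}_\Lambda^\dagger\boldsymbol{\varphi}_\omega$. Then

$$(\boldsymbol{P}_\Lambda-\boldsymbol{P}_S)(\mathbf I-\boldsymbol{P}_S)\boldsymbol{\varphi}_\omega=(\mathbf I-\boldsymbol{P}_S)\boldsymbol{P}_\Lambda\boldsymbol{\varphi}_\omega=\sum_{\lambda\in\Lambda\setminus S}\beta_\lambda(\mathbf I-\boldsymbol{P}_S)\boldsymbol{\varphi}_\lambda .$$

The new coefficient vector is a restriction of $\boldsymbol{\beta}$, so its $\ell_1$ norm is at most $1-\eta$. Moreover, $(\mathbf I-\boldsymbol{P}_\Lambda+\boldsymbol{P}_S)(\boldsymbol{s}-\boldsymbol{a}_S)=\boldsymbol{s}-\boldsymbol{a}_\Lambda$. Apply Lemma 3 to obtain (6). ∎

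A first consequence is that good approximations with positive ERC must have a good approximation in common.

*Corollary 5:* If $\Lambda_1,\dots,\Lambda_k$ are sub-dictionaries with positive ERC, then

$$\operatorname{err}(\Lambda_1\cap\dots\cap\Lambda_k)^2\le\sum_{i=1}^k\frac{\operatorname{err}(\Lambda_i)^2}{\operatorname{ERC}(\Lambda_i)} .$$

*Proof:* Let $S$ be the intersection, and take a residual distribution at $S$. Then $t(S^c)\le\sum_i t(\Lambda_i^c)$. Apply (6). ∎

## IV. Energy Pursuit

The algorithm takes a dictionary, a signal, and a tolerance $\delta\ge0$. It begins with $S=\emptyset$ and repeats two steps while $\operatorname{err}(S)>\delta$:

1) Compute a residual distribution $\boldsymbol{t}$ at $S$.
2) Add to $S$ an index that maximizes $t_\omega$.

It then returns $S$ and $\boldsymbol{a}_S$. The chosen index has $t_\omega>0$, so its projected atom is nonzero and $S$ remains a sub-dictionary. Each linear program is formed directly from the original data and the set $S$, so its bit length stays polynomial.

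### A. Performance of Energy Pursuit

*Theorem 6:* Let $\Lambda$ be a sub-dictionary of at most $m$ atoms with $\operatorname{ERC}(\Lambda)\ge\eta>0$. Run Energy Pursuit with a tolerance

$$\delta\ \ge\ \sqrt{\frac{m+1}{\eta}}\ \operatorname{err}(\Lambda). \tag{7}$$

Then

- the output $S$ is contained in $\Lambda$;
- the algorithm halts after at most $m$ iterations, with $\|\boldsymbol{s}-\boldsymbol{a}_S\|_2\le\delta$; and
- the set $S$ contains every $\lambda\in\Lambda$ for which $\operatorname{err}(\Lambda\setminus\{\lambda\})>\delta$.

*Proof:* Suppose that $S\subset\Lambda$, that $\operatorname{err}(S)>\delta$, and that the algorithm selects $\omega\notin\Lambda$. Every $\lambda\in\Lambda\setminus S$ then satisfies $t_\lambda\le t_\omega\le t(\Lambda^c)$. By (6),

$$\operatorname{err}(S)^2=t(\Lambda\setminus S)+t(\Lambda^c)\le(m+1)\,t(\Lambda^c)\le\frac{m+1}{\eta}\operatorname{err}(\Lambda)^2\le\delta^2,$$

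which is a contradiction. So each iteration adds a new index from $\Lambda$, and the first two claims follow. If $\lambda\in\Lambda$ is missing from the output, then $\operatorname{err}(\Lambda\setminus\{\lambda\})\le\operatorname{err}(S)\le\delta$. ∎

In words, the algorithm makes no incorrect selection, and it finds each atom of $\Lambda$ that is needed to reach the tolerance. The order of the selections does not depend on $m$, $\eta$, or $\delta$.

Condition (7) is never more demanding than (1). Suppose that $\Lambda$ has exactly $m\ge1$ atoms of unit norm. Averaging over sign vectors shows that $\|\boldsymbol{\Phi}_\Lambda^\dagger\|_{2,1}^2\ge\operatorname{trace}(\boldsymbol{\Phi}_\Lambda^*\boldsymbol{\Phi}_\Lambda)^{-1}\ge m$, and

$$1+\frac m{\eta^2}-\frac{m+1}\eta=\frac{(1-\eta)(m-\eta)}{\eta^2}\ \ge\ 0 .$$

Even for well-conditioned sets, the dependence on the ERC improves from $\eta^{-1}$ to $\eta^{-1/2}$.

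### B. The Constant Is Sharp

*Theorem 7:* For every $m\ge1$ and $\eta\in(0,1]$, there are $m+1$ linearly independent unit-norm atoms and a nonzero signal $\boldsymbol{s}$ with the following property. Each set $\Lambda$ of $m$ atoms satisfies

$$\operatorname{ERC}(\Lambda)=\eta\qquad\text{and}\qquad\|\boldsymbol{s}\|_2=\sqrt{\frac{m+1}{\eta}}\ \operatorname{err}(\Lambda).$$

These $m+1$ sets have empty intersection. A method that guarantees $S\subset\Lambda$ must therefore return the empty set, even if it is told $m$, $\eta$, and $\operatorname{err}(\Lambda)$. Its error is then the right-hand side of (7).

*Proof:* Put $\mu=(1-\eta)/(1+(m-1)\eta)$, which lies in $[0,1)$. Choose atoms with Gram matrix $(1-\mu)\mathbf I+\mu\boldsymbol J$, and let $\boldsymbol{s}$ be their sum. Then $\|\boldsymbol{s}\|_2^2=(m+1)(1+m\mu)$.

Suppose that $\Lambda$ omits $\omega$. Every entry of $\boldsymbol{\Phi}_\Lambda^\dagger\boldsymbol{\varphi}_\omega$ equals $\mu/(1+(m-1)\mu)=(1-\eta)/m$, so $\operatorname{ERC}(\Lambda)=\eta$. Finally,

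$$\operatorname{err}(\Lambda)^2=\|(\mathbf I-\boldsymbol{P}_\Lambda)\boldsymbol{\varphi}_\omega\|_2^2=1-\mu(1-\eta)=\eta\,(1+m\mu).$$

This proves the claim. ∎

### C. Example: Nearly Parallel Atoms

For the standard methods, the dependence on conditioning is real. In a plane with orthonormal basis $\boldsymbol{e},\boldsymbol{f}$, call the two atoms $\sqrt{1-w^2}\,\boldsymbol{e}\pm w\boldsymbol{f}$ a *pair of width $w$*.

Fix $n\ge1$ and $\varepsilon\in(0,\frac14]$. Put $h=\varepsilon/\sqrt n$, and choose $0<\tau<h/3$. Form a dictionary from mutually orthogonal blocks: a single unit atom $\boldsymbol{\varphi}_0$, a pair of width $\tau^2$ in plane $0$, and a pair of width $\tau$ in each of the planes $1,\dots,n$. Let

$$\boldsymbol{s}=\boldsymbol{\varphi}_0+\boldsymbol{f}_0+h\,(\boldsymbol{f}_1+\dots+\boldsymbol{f}_n).$$

The set $\Lambda$ of the first three atoms has $\operatorname{ERC}(\Lambda)=1$ and $\operatorname{err}(\Lambda)=\varepsilon$. Removing any of them raises the error above $\frac12$. By Theorem 6, Energy Pursuit with $\delta=2\varepsilon$ returns exactly $\Lambda$.

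Now consider the program

$$\min_{\boldsymbol{b}}\ \tfrac12\|\boldsymbol{s}-\boldsymbol{\Phi}\boldsymbol{b}\|_2^2+\gamma\|\boldsymbol{b}\|_1 . \qquad(\ell_1\text{-PENALTY})$$

It separates over the blocks. A pair of width $w$ with signal $x\boldsymbol{f}$, where $x>0$, receives the coefficients $\pm(x-\gamma/w)_+/(2w)$. If $\gamma\ge\tau^2$, the correct pair is not used. If $\gamma<\tau^2$, every incorrect coefficient exceeds $(h-\tau)/(2\tau)>1$ in magnitude, while the coefficient of $\boldsymbol{\varphi}_0$ is below one.

Thus, for every $\gamma$ and every threshold applied to the coefficients, the selected set either has error at least one or contains all $2n$ incorrect atoms. The same holds for ($\ell_1$-ERROR) with $\delta>0$, whose solutions also solve ($\ell_1$-PENALTY).

OMP fails as well. Until the correct pair is touched, its correlation with the residual is $\tau^2$. Each unselected incorrect atom has correlation at least $h\tau>\tau^2$. So OMP selects all $2n$ incorrect atoms before the correct pair.

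### D. Example: Incoherent Dictionaries

When every small set has positive ERC, one energy distribution suffices. The *coherence* $\mu$ of a unit-norm dictionary is the largest absolute inner product between distinct atoms.

*Corollary 8:* Let $m\le N$, and suppose that every set of $m$ atoms is a sub-dictionary with ERC at least $\eta>0$. Let $T$ index the $m$ largest entries of an energy distribution of $\boldsymbol{s}$. Then

$$\operatorname{err}(T)\le\sqrt{\frac{2-\eta}{\eta}}\ \min_{|\Lambda|=m}\operatorname{err}(\Lambda).$$

In particular, for any unit-norm dictionary with $(2m-1)\mu<1$,

$$\operatorname{err}(T)\le\sqrt{\frac{1+\mu}{1-(2m-1)\mu}}\ \min_{|\Lambda|=m}\operatorname{err}(\Lambda). \tag{8}$$

*Proof:* If $|\Lambda|=m$, two applications of (2) give

$$\operatorname{err}(T)^2\le(2-\eta)\,t(T^c)\le(2-\eta)\,t(\Lambda^c)\le\frac{2-\eta}{\eta}\operatorname{err}(\Lambda)^2 .$$

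For (8), use the standard estimate $\operatorname{ERC}(\Lambda)\ge1-m\mu/(1-(m-1)\mu)$, which follows from a Neumann series for the inverse Gram matrix [2]. ∎

The factor in (8) is $1+O(m\mu)$ as $m\mu\to0$, and it is at most $\sqrt3$ when $m\mu\le\frac13$.

### E. Energy Pursuit with ($\ell_1$-PENALTY)

No single solution of ($\ell_1$-PENALTY) succeeds in Section IV-C. However, a weighted sum of solutions behaves much like an energy distribution.

Let $\boldsymbol{s}\ne\mathbf 0$, and let $V(\gamma)$ be the optimal value of ($\ell_1$-PENALTY). Put $\gamma_i=2^{-i}\|\boldsymbol{\Phi}^*\boldsymbol{s}\|_\infty$, and let $\boldsymbol{b}_i$ be any solution with parameter $\gamma_i$. Let $n$ be the first index with $V(\gamma_n)\le\frac14\|\boldsymbol{s}\|_2^2$. Since $V(\gamma)\le\gamma\|\boldsymbol{c}\|_1$ whenever $\boldsymbol{\Phi}\boldsymbol{c}=\boldsymbol{s}$, this index exists and is polynomial in the bit length of rational data. Define the scores

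$$p_\omega=\sum_{i=1}^n\gamma_i\,|\boldsymbol{b}_i(\omega)| .$$

*Lemma 9:* Let $\Lambda$ be a sub-dictionary with $\operatorname{ERC}(\Lambda)\ge\eta>0$, and put $\ell=\lceil\log_2(4/\eta)\rceil$. Then

$$p(\Omega)\ge\tfrac14\|\boldsymbol{s}\|_2^2\qquad\text{and}\qquad p(\Lambda^c)\le\ell\operatorname{err}(\Lambda)^2/\eta .$$

*Proof:* Using $\boldsymbol{b}_i$ as a candidate at parameter $\gamma_{i-1}=2\gamma_i$ gives $V(\gamma_{i-1})\le V(\gamma_i)+\gamma_i\|\boldsymbol{b}_i\|_1$. Sum over $i$ and use $V(\gamma_0)=\frac12\|\boldsymbol{s}\|_2^2$ to obtain the first claim.

For the second claim, let $\boldsymbol{B}=\boldsymbol{\Phi}_\Lambda^\dagger\boldsymbol{\Phi}_{\Lambda^c}$ and $\boldsymbol{\Psi}=(\mathbf I-\boldsymbol{P}_\Lambda)\boldsymbol{\Phi}_{\Lambda^c}$. Make the invertible change of variables $\boldsymbol{x}=\boldsymbol{b}|_{\Lambda^c}$ and $\boldsymbol{z}=\boldsymbol{b}|_\Lambda+\boldsymbol{B}\boldsymbol{x}$. By orthogonality,

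$$\|\boldsymbol{s}-\boldsymbol{\Phi}\boldsymbol{b}\|_2^2=\|\boldsymbol{a}_\Lambda-\boldsymbol{\Phi}_\Lambda\boldsymbol{z}\|_2^2+\|\boldsymbol{s}-\boldsymbol{a}_\Lambda-\boldsymbol{\Psi}\boldsymbol{x}\|_2^2 .$$

Since $\|\boldsymbol{B}\boldsymbol{x}\|_1\le(1-\eta)\|\boldsymbol{x}\|_1$, we also have

$$\|\boldsymbol{z}\|_1+\eta\|\boldsymbol{x}\|_1\le\|\boldsymbol{b}\|_1\le\|\boldsymbol{z}\|_1+2\|\boldsymbol{x}\|_1. \tag{9}$$

Let $U(\gamma)$ be the optimal value of ($\ell_1$-PENALTY) for the signal $\boldsymbol{a}_\Lambda$ and the matrix $\boldsymbol{\Phi}_\Lambda$. Let $W(\gamma)$ be its optimal value for $\boldsymbol{s}-\boldsymbol{a}_\Lambda$ and $\boldsymbol{\Psi}$. The function $W$ is nondecreasing, with values in $[0,\frac12\operatorname{err}(\Lambda)^2]$.

The two sides of (9) yield

$$U(\gamma_i)+W(\tfrac12\eta\gamma_i)+\tfrac12\eta\gamma_i\|\boldsymbol{x}_i\|_1\ \le\ V(\gamma_i)\ \le\ U(\gamma_i)+W(2\gamma_i),$$

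where $\boldsymbol{x}_i=\boldsymbol{b}_i|_{\Lambda^c}$. The choice of $\ell$ ensures that $\frac12\eta\gamma_i\ge\gamma_{i-1+\ell}$. Hence

$$\tfrac12\eta\gamma_i\|\boldsymbol{x}_i\|_1\le W(\gamma_{i-1})-W(\gamma_{i-1+\ell}).$$

When we sum over $i$, the right-hand side telescopes to at most $\frac12\ell\operatorname{err}(\Lambda)^2$. ∎

*Theorem 10:* In Energy Pursuit, replace the residual distribution by the scores $p_\omega$ of the residual over the projected dictionary. Then the conclusions of Theorem 6 hold whenever

$$\delta\ \ge\ 2\sqrt{\frac{(m+1)\lceil\log_2(4/\eta)\rceil}{\eta}}\ \operatorname{err}(\Lambda).$$

*Proof:* By Lemma 4, we may apply Lemma 9 at any $S\subset\Lambda$. If the largest score belongs to an index outside $\Lambda$, then

$$\tfrac14\operatorname{err}(S)^2\le(m+1)\,p(\Lambda^c)\le\tfrac14\delta^2,$$

so the algorithm would already have halted. Conclude as in Theorem 6. ∎

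## V. Tolerating Incorrect Atoms

Theorem 7 relies on the requirement that $S\subset\Lambda$. We now ask only that $|S|\le m$.

### A. Performance of Random Energy Pursuit

Modify the algorithm so that it selects $\omega$ with probability $t_\omega/\operatorname{err}(S)^2$. Run it for $m$ iterations, or until the residual vanishes.

*Theorem 11:* Let $\Lambda$ be a sub-dictionary of at most $m$ atoms with $\operatorname{ERC}(\Lambda)\ge\eta>0$, and fix $R>1$.

- With probability at least $(1-1/R)^m$, the random algorithm returns a set $S$ with $\operatorname{err}(S)\le\sqrt{R/\eta}\,\operatorname{err}(\Lambda)$.
- A deterministic algorithm finds such a set, of at most $m$ atoms, by solving at most $m\,(mR/(R-1))^m$ feasibility programs.

*Proof:* Call $S$ *accurate* if it satisfies the stated error bound. Call it *good* if it is accurate or is contained in $\Lambda$. The empty set is good, and every superset of an accurate set is accurate.

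If $S$ is good but not accurate, then (6) gives $t(\Lambda^c)<\operatorname{err}(S)^2/R$. So each iteration preserves goodness with probability at least $1-1/R$. A good set of $m$ atoms is accurate, because $\Lambda$ itself is accurate. A set with zero residual is also accurate. This proves the first claim.

In the same situation, some $\lambda\in\Lambda\setminus S$ has $t_\lambda\ge(1-1/R)\operatorname{err}(S)^2/m$. At most $mR/(R-1)$ indices reach this level. Branch on all of them, stop at depth $m$ or at a zero residual, and return the best set encountered. One branch remains good throughout. ∎

Thus $2^{O(m)}$ independent runs attain any constant factor above $\eta^{-1/2}$ with high probability. Exhaustive search would examine $\binom Nm$ sets.

### B. Limits on Efficient Approximation

Let GAP$(\eta,C)$ be the following problem. The input is a rational dictionary, a rational signal, an integer $m$, and a rational number $\varepsilon^2$. The task is to distinguish two cases.

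- YES: some sub-dictionary $\Lambda$ has $|\Lambda|\le m$, $\operatorname{ERC}(\Lambda)\ge\eta$, and $\operatorname{err}(\Lambda)\le\varepsilon$.
- NO: every set $T$ of at most $m$ atoms has $\operatorname{err}(T)>C\varepsilon$.

An algorithm with approximation factor $C$ solves this problem. For $C>\eta^{-1/2}$, Theorem 11 solves it in time $f(m)$ times a polynomial. The next result shows that this threshold is exact unless FPT $=$ W[1].

*Theorem 12:* Fix a rational $\eta\in(0,1)$ and a constant $1\le C<\eta^{-1/2}$. Then GAP$(\eta,C)$ is W[1]-hard with parameter $m$, even when all atoms have the same norm.

In polynomial time, the factor must grow with $m$. Following [9], *Almost-ETH* is the hypothesis that 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-\beta}})$ for any $\beta>0$.

*Theorem 13:* Assume Almost-ETH, and fix $\eta,\theta\in(0,1)$. No polynomial-time algorithm solves GAP$(\eta,C)$ with $C=2^{(\log_2m)^{1-\theta}}$.

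Theorems 12 and 13 are proved in Appendices I and II.

## VI. Discussion

### A. Comparison with Related Work

The closest results are those of Tropp [1, Thms. 14 and 19]. Donoho, Elad, and Temlyakov [10] gave related bounds in terms of coherence. Later analyses under the ERC, which statisticians call the uniform irrepresentable condition, treat $\ell_1$ penalization [11], [12] and OMP [13], [14]. They all involve a norm of the inverse Gram matrix on the support. So does the passage from the ERC to prediction bounds in [15]. We know of no earlier guarantee in noise that depends on $m$ and the ERC alone.

For general dictionaries, the algorithms in [4], [16] pay for poor conditioning with extra atoms. Lin, Mirrokni, and Woodruff [6] show that the exponent of the condition number in [16] cannot be reduced, under a Small-Set Expansion hypothesis. Other work handles ill-conditioned regression by assuming a covariance with few outlying eigenvalues [17] or a random support [18]. Our hypothesis is deterministic and concerns a single index set.

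For incoherent dictionaries, Gilbert, Muthukrishnan, and Strauss [19] obtain the factor $\sqrt{1+O(m^2\mu)}$ with $m$ atoms. Livshitz [20] obtains the factor $3$ with $2m$ atoms when $m\mu\le\frac1{20}$. The stability bound of Cai, Wang, and Xu [21], followed by truncation, gives a factor of order $(1-(2m-1)\mu)^{-1}$. Bound (8) halves this exponent and tends to one as $m\mu\to0$.

Conservation of energy in Matching Pursuit is due to Mallat and Zhang [7]. Crediting each variable with the squared error that it removes is Friedman's measure of relative influence in boosting [22]. The behavior of Matching Pursuit under the ERC is studied in [23]. The new elements here are the matrix formulation (3)–(4), which avoids slow convergence, and the simultaneous inequalities (2).

### B. Extensions

*1) Several Signals:* Given several signals, add their residual distributions. Then (6) holds with errors measured in the Frobenius norm. Theorems 6 and 11 carry over with the same constants.

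*2) The Direction of the Noise:* Our bounds use only the norm of the residual. The full form of [1, Thm. 14] improves on (1) when the residual is weakly correlated with the atoms. It can be stronger than (7) for white noise and a well-conditioned $\Lambda$. The union of the two outputs is still contained in $\Lambda$ and attains the better error. We do not know a conditioning-free guarantee that benefits from the randomness of the noise.

*3) Polynomial Time:* When incorrect atoms are tolerated, a gap remains between Theorem 13 and the factor of order $\sqrt m$ in Theorem 6. We also do not know whether a constant factor is attainable in polynomial time with $O(m)$ atoms.

### C. Conclusions

A positive ERC is enough for stable and efficient sparse approximation. The price of never selecting an incorrect atom is exactly $\sqrt{(m+1)/\eta}$, however close the correct atoms are to linear dependence.

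## Appendix I
## Proof of Theorem 12

We reduce from $k$-Clique, which is W[1]-hard [24]. Encoding consistency by cancellation follows [25]. We need distinct labels to disagree in most constraints, as in smooth label cover [26]. We obtain this property from linear maps over a finite field, a device related to the encoding in [27].

Fix a prime $q$ for which $\varepsilon^2=\eta+7/q$ satisfies $C\varepsilon<1$. Let $H$ be a simple graph on $n$ vertices, and let $k\ge4$. Identify the vertices with distinct elements of a vector space $A$ over $\mathbb F_q$ with $|A|\le qn$.

### A. A Graph of Lines

Call the one- and two-dimensional subspaces of $\mathbb F_q^k$ *points* and *lines*. Two distinct lines are *neighbors* if they share a point.

Each line has $q+1$ points, and each point lies on $K+1$ lines, where $K=q+q^2+\dots+q^{k-2}$. Every line therefore has $D=(q+1)K$ neighbors. There are $q(K+1)+1$ points, so the number $m$ of lines satisfies

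$$m=\frac{(q(K+1)+1)(K+1)}{q+1}\ \ge\ \tfrac23K^2 .$$

Any two lines have at least $(q+1)^2$ common neighbors. If they share no point, join a point of one to a point of the other. If they are neighbors, the count is $K-1+q^2\ge(q+1)^2$. If they are equal, the count is $D$.

Let $\boldsymbol{W}$ be the adjacency matrix divided by $D$. It is doubly stochastic, and every entry of $\boldsymbol{W}^2$ is at least $K^{-2}\ge2/(3m)$. Thus $\boldsymbol{W}^2-\frac2{3m}\boldsymbol J$ is nonnegative, with column sums $\frac13$. It follows that

$$\sum_{i\ge0}\|\boldsymbol{W}^i\boldsymbol{u}\|_1\le3\|\boldsymbol{u}\|_1\qquad\text{whenever }\mathbf 1^*\boldsymbol{u}=0. \tag{10}$$

### B. The Dictionary

A *label* of a line $L$ is a linear map $f:L\to A$. If $L$ is spanned by two standard basis vectors $e_i,e_j$, we also require that $f(e_i)$ and $f(e_j)$ be adjacent vertices of $H$. The index set $\Omega$ consists of all pairs $\omega=(L,f)$.

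For each pair of neighbors $\{L,L'\}$, assign the sign $+1$ to one line and $-1$ to the other. Give this pair one coordinate for each linear map $L\cap L'\to A$.

Define the vector $\boldsymbol{\psi}_{(L,f)}$ as follows. For each neighbor $L'$ of $L$, place the sign of $L$ in the coordinate $(\{L,L'\},f|_{L\cap L'})$. All other entries are zero. Set

$$\boldsymbol{\varphi}_\omega=(\boldsymbol{\psi}_\omega,\ \tau,\ \tau\kappa\,\mathbf e_\omega),\qquad\boldsymbol{s}=(\mathbf 0,\ 1,\ \mathbf 0),$$

where $\mathbf e_\omega$ is a standard basis vector of $\mathbb R^\Omega$. The positive rationals $\kappa$ and $\tau$ are chosen so that

$$\eta+\frac6q\le\frac{\kappa^2}{m+\kappa^2}\le\varepsilon^2\qquad\text{and}\qquad\bigl(1+\tau^2(mD)^m\bigr)^{-1/2}>C\varepsilon .$$

All atoms have the same norm, and there are at most $m(qn)^2$ of them. The numbers $m$, $\kappa$, and $\tau$ depend only on $k$ and the fixed constants. Hence this is a parameterized reduction.

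### C. Graphs with a Clique

Suppose that $x_1,\dots,x_k$ form a clique. Let $F$ be the linear map with $F(e_i)=x_i$, and let $\Lambda$ consist of the $m$ pairs $(L,F|_L)$. Its Gram matrix is

$$\boldsymbol{G}=D(\mathbf I-\boldsymbol{W})+\tau^2(\boldsymbol J+\kappa^2\mathbf I).$$

This matrix is positive definite, and $\boldsymbol{G}\mathbf 1=\tau^2(m+\kappa^2)\mathbf 1$. Since $\boldsymbol{\Phi}_\Lambda^*\boldsymbol{s}=\tau\mathbf 1$,

$$\operatorname{err}(\Lambda)^2=1-\tau^2\,\mathbf 1^*\boldsymbol{G}^{-1}\mathbf 1=\frac{\kappa^2}{m+\kappa^2}\le\varepsilon^2 .$$

Take $\omega=(L,f)\notin\Lambda$. The distinct linear maps $f$ and $F|_L$ agree on at most one point. So they agree on $L\cap L'$ for at most $K$ neighbors $L'$. We have $\boldsymbol{\Phi}_\Lambda^*\boldsymbol{\varphi}_\omega=\boldsymbol{u}+\tau^2\mathbf 1$, where each such neighbor contributes $+1$ to $u_L$ and $-1$ to $u_{L'}$. Thus $\mathbf 1^*\boldsymbol{u}=0$ and $\|\boldsymbol{u}\|_1\le2K$.

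On vectors orthogonal to $\mathbf 1$, the matrix $\boldsymbol{G}$ acts as $(D+\tau^2\kappa^2)\mathbf I-D\boldsymbol{W}$. A Neumann series and (10) give $\|\boldsymbol{G}^{-1}\boldsymbol{u}\|_1\le6K/D<6/q$. Therefore

$$\|\boldsymbol{\Phi}_\Lambda^\dagger\boldsymbol{\varphi}_\omega\|_1\le\frac6q+\frac m{m+\kappa^2}\le1-\eta,$$

and we have a YES instance.

### D. Graphs without a Clique

Let $|T|\le m$, and let $\boldsymbol{\Psi}_T$ have the columns $\boldsymbol{\psi}_\omega$ for $\omega\in T$. We claim that $\boldsymbol{\Psi}_T\boldsymbol{z}=\mathbf 0$ implies $\mathbf 1^*\boldsymbol{z}=0$.

Sum the coordinates that belong to a pair of neighbors. This shows that $\sum_f z_{(L,f)}$ is the same for both lines. The graph of lines is connected, so this sum has a common value $c$.

Suppose that $c\ne0$. Then $T$ contains a label of each of the $m$ lines, and hence exactly one. The equations $\boldsymbol{\Psi}_T\boldsymbol{z}=\mathbf 0$ force the labels of neighbors to agree on their common point. All lines through $e_i$ therefore give it the same value $x_i$, and $x_1,\dots,x_k$ form a clique. This contradiction proves the claim.

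Consequently, $\boldsymbol{\Psi}_T^*\boldsymbol{w}=\mathbf 1$ has a solution. The nonzero eigenvalues of the integer matrix $\boldsymbol{\Psi}_T^*\boldsymbol{\Psi}_T$ have product at least one, and each is at most $mD$. So each is at least $(mD)^{1-m}$, and the least-norm solution satisfies $\|\boldsymbol{w}\|_2^2\le(mD)^m$.

The vector $(-\tau\boldsymbol{w},1,\mathbf 0)$ is orthogonal to every atom in $T$, and its inner product with $\boldsymbol{s}$ is one. Hence

$$\operatorname{err}(T)\ge\bigl(1+\tau^2(mD)^m\bigr)^{-1/2}>C\varepsilon,$$

and we have a NO instance. ∎

## Appendix II
## Proof of Theorem 13

We use the following theorem of Manurangsi [9, Thm. 1]. Assume Almost-ETH, fix $\theta'\in(0,1)$, and put $\zeta=2^{-(\log_2n)^{1-\theta'}}$. Given a graph on $n$ vertices and an integer $k\le n$, no polynomial-time algorithm can distinguish whether the graph has a $k$-clique or every set of $k$ vertices spans at most $\zeta\binom k2$ edges. We take $\theta'=\theta/2$.

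### A. The Dictionary

Let $E$ be the edge set, and put $p=\binom k2$. We may assume that $k\ge2$ and $|E|\ge p$. Set $K=|E|+2n+1$ and $M=6Kn$.

Take orthonormal vectors $\boldsymbol{e}_v,\boldsymbol{f}_v$ for each vertex $v$, and $\boldsymbol{g}_{a,j}$ for each edge $a$ and each $j=1,\dots,K$. For an edge $a=\{u,v\}$ with $u<v$, put $w_{a,j}(u)=1$ and $w_{a,j}(v)=j$. The atoms are all the $\boldsymbol{f}_v$, all the $\boldsymbol{g}_{a,j}$, and

$$\boldsymbol{\varphi}_v=\boldsymbol{f}_v+\tau\Bigl(\boldsymbol{e}_v+M\sum_{a\ni v}\sum_{j=1}^Kw_{a,j}(v)\,\boldsymbol{g}_{a,j}\Bigr),$$

where $\tau$ is a positive rational with $\tau MnK^2\le1-\eta$. There are $N=2n+K|E|$ atoms. Put $\boldsymbol{s}=\sum_v\boldsymbol{e}_v$, $m=N-pK$, and $\varepsilon^2=k$.

### B. Graphs with a Clique

Let $X$ be a $k$-clique. Form $\Lambda$ by omitting $\boldsymbol{f}_v$ and $\boldsymbol{\varphi}_v$ for $v\in X$, along with every $\boldsymbol{g}_{a,j}$ whose edge lies inside $X$. Then $\Lambda$ is a sub-dictionary with $|\Lambda|\le m$.

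Its span is the coordinate subspace generated by the retained $\boldsymbol{g}_{a,j}$ and by $\boldsymbol{e}_v,\boldsymbol{f}_v$ for $v\notin X$. Hence $\operatorname{err}(\Lambda)^2=k$.

The omitted atoms $\boldsymbol{f}_v$ and $\boldsymbol{g}_{a,j}$ are orthogonal to this subspace. An omitted $\boldsymbol{\varphi}_v$ projects to a combination of retained atoms $\boldsymbol{g}_{a,j}$ whose coefficients have $\ell_1$ norm at most $\tau MnK^2$. Thus $\operatorname{ERC}(\Lambda)\ge\eta$. This bound survives normalization of the atoms, because $\|\boldsymbol{\varphi}_v\|_2\ge1$.

### C. Graphs without a Dense Subgraph

Let $|T|\le m$, so that $T$ omits at least $pK$ atoms. Call an edge $a$ *deficient* if $T$ omits at least two of the atoms $\boldsymbol{g}_{a,j}$. There are at least $p$ deficient edges, since otherwise $T$ would omit at most $(p-1)K+|E|+2n<pK$ atoms.

Put $\beta_v=\langle\boldsymbol{a}_T,\boldsymbol{e}_v\rangle$. If $a=\{u,v\}$ with $u<v$ and $\boldsymbol{g}_{a,j}$ is omitted, then $\langle\boldsymbol{a}_T,\boldsymbol{g}_{a,j}\rangle=M(\beta_u+j\beta_v)$. This quantity has magnitude at most $\|\boldsymbol{s}\|_2=\sqrt n$. For a deficient edge, the bound holds for two distinct values of $j$. It follows that

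$$|\beta_v|\le2\sqrt n/M\le\tfrac12\qquad\text{and}\qquad|\beta_u|\le(2K+1)\sqrt n/M\le\tfrac12 .$$

Let $Y$ be the set of endpoints of deficient edges. Then $\operatorname{err}(T)^2\ge\sum_{v\in Y}(1-\beta_v)^2\ge|Y|/4$.

The set $Y$ spans at least $p$ edges, so $|Y|\ge k$. A random $k$-subset of $Y$ spans at least $pk^2/(2|Y|^2)$ edges on average, and this number cannot exceed $\zeta p$. Hence $|Y|\ge k/\sqrt{2\zeta}$, and

$$\operatorname{err}(T)\ge(32\,\zeta)^{-1/4}\,\varepsilon .$$

Since $m$ is polynomial in $n$, this factor exceeds $2^{(\log_2m)^{1-\theta}}$ for all large $n$. ∎
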